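# Bounded duality gaps for lifted scenario decomposition of two-stage stochastic unit commitment

Claude

*Autonomous unpublished manuscript*

**Abstract** We study two-stage stochastic programs in which many units, each with finitely many first-stage schedules, are coupled through a convex, Lipschitz, scenario-dependent cost of their total injections. Stochastic unit commitment (SUC) with load shedding is the main example. We prove that if the units share a linear recourse matrix, or are ramp-limited generators with convex costs, then every fractional schedule can be rounded with a loss that is bounded in all scenarios at once, independently of the numbers of units and scenarios. The same constant bounds the duality gap of decomposition by units. It also bounds the gap of scenario decomposition when multipliers are attached to a sufficiently rich encoding of the schedules, such as on-interval indicators for standard generators. For ramp-limited generators of capacity at most $P$, with $B$ buses, prices bounded by $V$ and a large number $T$ of periods, the worst-case gap lies between $(T/9)^TBVP$ and $(CT)^TBVP$, where $C$ is an absolute constant. The dependence on $T$ is polynomial for standard generators whose cost curves have a fixed number of segments with slopes in $[0,V]$. With multipliers on commitment and startup variables alone, the gap can grow linearly with the number of generators.

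**Keywords** Stochastic programming · Unit commitment · Duality gap · Primal recovery · Discrepancy

**Mathematics Subject Classification** 90C15 · 90C11 · 90C46 · 11K38

## 1 Motivation

Day-ahead scheduling of a power system commits generators before demand and renewable supply are known. Production is chosen later, subject to the commitment. We consider the two-stage problem

$$z_P=\min_{v}\ \mathbb E_i\,Q_i(v),\tag{1}$$

$$Q_i(v)=\min_p\Big\{\sum_{g=1}^G c_g(v_g,p_g)+\Phi_i(y)\ :\ y_n=\sum_{g:\,n(g)=n}p_g,\ \ n=1,\dots,B\Big\}.\tag{2}$$

Here $\mathbb E_i$ is the expectation over $N$ scenarios of positive probability. Unit $g$ is located at bus $n(g)$. It selects a schedule $v_g$ from a finite set $\mathcal V_g$, and then a recourse vector $p_g\in\mathbb R^m$. Its cost $c_g(v,\cdot)$ is closed and convex, with nonempty domain contained in $[-P,P]^m$. The function $\Phi_i$ is the cost of balancing the system in scenario $i$, given the injections $y$. In SUC, $m$ is the number $T$ of periods, and $\Phi_i$ accounts for demand, renewable supply, the network and line outages (see Appendix A).

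Aravena and Papavasiliou [1] solve industrial SUC instances by scenario decomposition. Their algorithm produces candidate schedules with heuristics and stops when one of them is close to the dual bound. This requires the duality gap to be small, and it requires that a good common schedule can be extracted from scenario solutions that disagree. Our aim is to determine when both properties are guaranteed, however many units and scenarios there are.

### 1.1 Relevant literature

For deterministic separable problems, Aubin and Ekeland [2] use the Shapley–Folkman lemma to bound the gap in terms of the number of coupling constraints. Bertsekas et al. [5] develop this argument for unit commitment, where the relative gap vanishes as the fleet grows. In SUC, however, the number of coupling constraints is proportional to $N$. Accordingly, the bound of Takriti and Birge [20] depends on the number of branching points of the scenario tree.

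Carøe and Schultz [8] give the primal form of the scenario decomposition bound. Dentcheva and Römisch [9] compare it with other decompositions, and Dey et al. [10] analyze it on random packing instances. Bonnans et al. [6] obtain dimension-free gap estimates by sampling the units independently, assuming a smooth coupling cost. Load shedding penalties are not smooth, and for them independent sampling guarantees only a loss of order $\sqrt G$.

Our tools come from discrepancy theory. We use the digit-by-digit rounding and the volume argument of Lovász et al. [15], and the theorem of Banaszczyk [3] in the form given by Bansal et al. [4]. Larsen [13] and Matoušek et al. [17] combine Banaszczyk's theorem with matrix factorizations to obtain polylogarithmic discrepancy for boxes, and Nikolov [18] treats polytopes. Our determinant estimate follows [17]. The idea of gaining one factor of scale from Lipschitz continuity appears in the approximation of zonoids by Matoušek [16] and Siegel [19]. In that problem the summands have arbitrary directions, and the unnormalized error is unbounded in high dimension [7].

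On-intervals are the basis of the dynamic program of Frangioni and Gentile [11] and of the convex hull formulation of Knueven et al. [12] for a single generator.

### 1.2 Contributions

We prove a two-stage counterpart of the Shapley–Folkman bound that depends on neither $G$ nor $N$ (Theorem 1). It holds for convex Lipschitz coupling and for units with fixed linear recourse or ramping limits. Every unit may have its own capacity, ramp rates and costs. The recovered schedule is constructed without evaluating any scenario.

For ramp-limited generators we determine the worst-case gap up to a factor $2^{O(T)}$ (Theorems 1 and 2). We also show that the guarantee fails for the multipliers used in [1] (Proposition 4). It is restored by attaching multipliers to on-intervals.

Our constants are large. The results determine how the gap scales, but they do not certify the 1% gaps observed in [1] at present system sizes.

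### 1.3 Notation and paper organization

We write $\|\nu\|$ for the total variation of a signed measure and $\|L\|$ for the $\ell_\infty$ operator norm of a matrix. Inequalities between vectors hold in every coordinate. The letter $C$ denotes absolute constants that may change between occurrences, while $C_W$ and $C_J$ depend only on their subscripts.

Section 2 introduces the dual bounds and the classes of units. Section 3 develops the balancing results, which Sect. 4 applies to primal recovery. Section 5 presents worst-case instances and Sect. 6 concludes. Proofs are collected in Appendix B.

## 2 Decomposition by scenarios and by units

Scenario decomposition represents each schedule by a vector $e_g(v_g)$ and relaxes the requirement that $e(v)=(e_g(v_g))_g$ be the same in all scenarios. By linear programming duality [8], the resulting bound is

$$\begin{aligned}z_D&=\max_{\mathbb E_ix_i=0}\ \mathbb E_i\min_v\{Q_i(v)+x_i\cdot e(v)\}\\&=\min\big\{\mathbb E_i\,\mathbb E\,Q_i(v^i)\ :\ \mathbb E\,e(v^i)\text{ is the same for all }i\big\},\end{aligned}\tag{3}$$

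where the $v^i$ are random schedules.

Alternatively, one can price the injections. The profit of unit $g$ at the price vector $\theta$ is

$$\psi_g(v,\theta)=\max_p\{\theta\cdot p-c_g(v,p)\}.$$

A *fractional schedule* $\mu$ consists of a distribution $\mu_g$ on each $\mathcal V_g$. With $\Phi_i^*$ denoting the convex conjugate, let

$$\bar Q_i(\mu)=\max_\lambda\Big\{-\Phi_i^*(-\lambda)-\sum_g\mathbb E_{v\sim\mu_g}\psi_g(v,\lambda_{n(g)})\Big\},\qquad z_U=\min_\mu\mathbb E_i\,\bar Q_i(\mu).\tag{4}$$

Under the first assumption below, the minimax theorem identifies $z_U$ with the Lagrangian bound of decomposition by units.

**Assumption 1** (*Bounded prices*) Each $\Phi_i:\mathbb R^{Bm}\to\mathbb R$ is convex and $V$-Lipschitz in the $\ell_1$ norm. In particular, only prices with $\|\lambda\|_\infty\le V$ matter in (4).

**Assumption 2** (*Lifted encoding*) For every $g$ and $\theta$, the profit $\psi_g(v,\theta)$ is an affine function of $e_g(v)$.

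In SUC, Assumption 1 holds with $V$ equal to the value of lost load. Assumption 2 always holds with one indicator per schedule. For the generators of Appendix A, the $T(T+1)/2$ on-interval indicators suffice.

**Proposition 1** *Under Assumption 1, $\bar Q_i(\mu)=Q_i(v)$ when $\mu$ is concentrated on $v$. Under Assumptions 1 and 2, $z_U\le z_D\le z_P$.*

**Definition 1** (*Classes of units*)

- **(F) Fixed recourse.** The cost is $c^0+c\cdot p$ on the domain $\{p:Wp\le b\}$. The matrix $W$ is common to all units and schedules. The data $c^0,c,b$ depend arbitrarily on $(g,v)$.
- **(R) Ramp-limited generators.** Here $m=T$, and the cost is $c^0+\sum_tC_t(p_t)$ on the domain
$$l_t\le p_t\le u_t\quad(t\ge1),\qquad r_t^-\le p_t-p_{t-1}\le r_t^+\quad(t\ge2).$$
The functions $C_t:\mathbb R\to\mathbb R$ are convex and $0\le l_t\le u_t\le P$. All data depend arbitrarily on $(g,v)$.
- **(S) Standard generators with $J$ segments.** These are the generators of Appendix A whose production costs have $J$ linear segments with slopes in $[0,V]$.

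We associate with these classes the respective constants

$$\Gamma=C_W\,VP,\qquad \Gamma=(CT)^T\,VP,\qquad \Gamma=C_J\,T^{CJ^2}\,VP.\tag{5}$$

## 3 Balancing profit functions

In view of (4), we seek a rounding that nearly preserves total profit at every price. The gradient of a profit function is the optimal dispatch. We will express it through indicators of orthants in finitely many coordinate systems. At price resolution $2^{-k}$, such indicators can be balanced with an error polynomial in $k$. That error contributes to profit with weight $2^{-k}$, so the sum over all resolutions converges.

### 3.1 Functions with orthant gradients

Fix a finite set $\mathcal L$ of invertible $d\times d$ matrices. Let $\kappa\ge2$ be an upper bound on $|\mathcal L|$ and on $\|L\|$ and $\|L^{-1}\|$ for all $L\in\mathcal L$. Put $K=[-3\kappa,3\kappa]^d$.

**Definition 2** (*Orthant gradient*) A Lipschitz function $f:\mathbb R^d\to\mathbb R$ belongs to $\mathcal F(\mathcal L,A)$ if there are signed measures $\nu_{t,L}$ on $K$ with $\sum_{t,L}\|\nu_{t,L}\|\le A$ such that, for $t=1,\dots,d$ and almost every $\theta\in(-3,3)^d$,

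$$\partial_tf(\theta)=\sum_{L\in\mathcal L}\int\mathbf 1[L\theta>z]\,d\nu_{t,L}(z).$$

Thresholds outside $K$, including infinite ones, may also be used, because clipping them to $K$ does not change the indicators on $(-3,3)^d$.

For $k\ge1$ let $\delta_k=2^{-k}/(2\kappa^2)$. Let $U_k$ be the sum of two independent uniform vectors on $[0,\delta_k]^d$, and define the smoothed orthant $h_k(x)=\Pr(x+U_k>0)$.

**Lemma 1** *For every $\theta\in[-1,1]^d$ there are signed measures $\sigma^\theta_{k,t,L}$ on $K$, with $\|\sigma^\theta_{k,t,L}\|\le2^{2-k}$, such that every $f\in\mathcal F(\mathcal L,A)$ satisfies*

$$f(\theta)-f(0)=\sum_{k\ge1}\sum_{t,L}\iint h_k(x-z)\,d\sigma^\theta_{k,t,L}(x)\,d\nu_{t,L}(z).\tag{6}$$

The next lemma balances all resolutions with a single choice of signs. Its bound does not involve the number $n$ of items.

**Lemma 2** *Let $S$ be a finite set. For $j\le n$, $k\ge1$ and $s\in S$, let $\rho_{j,k,s}$ be signed measures on $K$ with $\sum_s\|\rho_{j,k,s}\|\le1$. There are random signs $\varepsilon_j\in\{-1,1\}$ such that*

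$$\mathbb E\sum_{k\ge1}2^{-k}\sum_{s\in S}\ \sup_{x\in K}\Big|\sum_j\varepsilon_j(h_k*\rho_{j,k,s})(x)\Big|\le|S|\,\kappa^2(Cd)^d.$$

We can apply Lemma 2 to either of the two measures in (6). This allows us to balance functions against all points, or points against all functions.

**Proposition 2**

*(a) For $f_1,\dots,f_n\in\mathcal F(\mathcal L,A)$ there are signs such that*

$$\sup_{\theta\in[-1,1]^d}\Big|\sum_j\varepsilon_j\big(f_j(\theta)-f_j(0)\big)\Big|\le A\kappa^3(Cd)^d.$$

*(b) Let $\mathcal R$ be a finite set. For $j\le n$ and $r\in\mathcal R$, let $\zeta_{j,r}$ be finitely supported signed measures on $[-1,1]^d$ with $\sum_r\|\zeta_{j,r}\|\le1$. There are signs such that, for all choices of $f_r\in\mathcal F(\mathcal L,A)$ with $|f_r(0)|\le A$,*

$$\Big|\sum_j\varepsilon_j\sum_r\int f_r\,d\zeta_{j,r}\Big|\le A|\mathcal R|\kappa^4(Cd)^d.$$

### 3.2 Application to dispatch problems

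For class (F), the orthants are the cones of optimality of the bases of $W$. Class (R) needs a further argument, because its cost curves may have any number of pieces.

**Lemma 3** *There is a set $\mathcal L$ depending only on $T$, with $\kappa=10^T$, such that $\theta\mapsto\psi_g(v,V\theta)$ belongs to $\mathcal F(\mathcal L,10^TVP)$ for every unit of class (R) and every schedule.*

**Proposition 3** *Let all units belong to one class of Definition 1. For any finite list of units $g_j$ and schedules $v_j,v_j'\in\mathcal V_{g_j}$, there are signs such that*

$$E(\theta)=\sum_j\varepsilon_j\big(\psi_{g_j}(v_j,\theta)-\psi_{g_j}(v'_j,\theta)\big)$$

*satisfies $|E(\theta)-E(0)|\le\Gamma$ whenever $\|\theta\|_\infty\le V$.*

## 4 Primal recovery

Recovery starts from a fractional schedule $\mu$, for example the distributions of the unit schedules in any one scenario of an optimal solution to (3). Given a number $l$ of binary digits, we proceed as follows at each bus.

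1. Round all probabilities down to multiples of $2^{-l}$. For each unit, give the remaining mass to a schedule in its support that maximizes $\psi_g(\cdot,0)$.
2. Within each unit, pair the schedules whose probabilities are odd multiples of $2^{-l}$.
3. Sign the pairs by Proposition 3. Reverse all signs if $E(0)<0$.
4. For each pair, add $\varepsilon_j2^{-l}$ to the probability of $v_j$ and subtract it from that of $v'_j$. Decrease $l$ by one, and return to step 2 if $l\ge1$.

**Theorem 1** *Let Assumption 1 hold, let all units belong to one class of Definition 1, and let $\Gamma$ be given by (5). For every fractional schedule $\mu$ there is a schedule $\hat v$, with $\hat v_g$ in the support of $\mu_g$, such that*

$$Q_i(\hat v)\le\bar Q_i(\mu)+B\Gamma\qquad\text{for every scenario }i.\tag{7}$$

*The schedule depends only on $\mu$, $V$ and the unit data. Consequently $z_P-z_U\le B\Gamma$. If Assumption 2 also holds, then $z_P-z_D\le B\Gamma$.*

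Since $\hat v$ does not depend on the functions $\Phi_i$, inequality (7) also holds for every scenario outside the sample that satisfies Assumption 1.

The construction is efficient for class (F) with fixed $W$, and for class (R) with fixed $T$ and piecewise linear costs. If $s$ is the total support size of $\mu$, taking $2^l\ge s$ limits the loss in step 1 to $2mVP$. In Lemma 2, the resolutions with $2^k>n$ contribute at most $2$ for any signs and can be dropped. The measures of Definition 2 have polynomially many atoms, so the inner products of the remaining vectors in the proof of Lemma 2 are explicit sums of polynomial length. The algorithm of [4] then gives a random $\hat v$ in polynomially many arithmetic operations. Its largest loss over all scenarios has expectation at most $B\Gamma$, after enlarging the constants in (5).

The model of [1] also contains fast generators and generator outages, which we describe in Appendix A.

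**Corollary 1** *Let Assumptions 1 and 2 hold for generators of class (R) or (S) whose production cost per period lies in $[0,VP]$. Add any number of fast generators of capacity at most $P$, and let an expected number $\bar k$ of the original generators fail. Then*

$$z_P-z_D\le B\Gamma+(BT^2+4\bar kT)VP.$$

## 5 Worst-case instances

The growth of $\Gamma$ with the horizon cannot be avoided for class (R).

**Theorem 2** *For all sufficiently large $T$, all $B\ge1$ and all $V,P>0$, there is an SUC instance of class (R) satisfying Assumptions 1 and 2 for which*

$$z_P-z_U\ \ge\ z_P-z_D\ \ge\ (T/9)^T\,BVP.$$

*Only demand is uncertain. Each generator is either on throughout the horizon or off throughout, and its cost curve has $T$ segments.*

Assumption 2 cannot be dropped from the bound on $z_P-z_D$.

**Proposition 4** *Let $e_g$ consist of the commitment and startup variables. For every $G$ there is an instance with $G$ identical generators of class (S), five scenarios, $T=3$, $V=2$ and $B=J=P=1$, which satisfies Assumption 1 and has $z_P-z_D\ge G/8$.*

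## 6 Conclusions

For units with fixed linear recourse or ramping limits, coupled by a convex Lipschitz cost, one schedule matches a given fractional schedule in every scenario up to an additive constant. The constant is independent of the size of the fleet and of the number of scenarios. Scenario decomposition inherits this guarantee when its multipliers act on a lifted encoding, and it can have a gap proportional to the fleet otherwise.

Two questions remain open. The first is the correct exponent of $T$ for class (S), which we have not optimized. The second is whether on-interval multipliers reduce the gaps of industrial instances enough to justify the larger dual problem.

## Appendix

### A Formulation of the stochastic unit commitment problem

A *standard generator* follows the slow generator model of [1]. Its set $\mathcal V_g\subseteq\{0,1\}^T$ encodes minimum up and down times and any other commitment rules. An *on-interval* is a maximal interval of periods in which the unit is on. Output is zero when the unit is off. Within an on-interval,

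$$\underline P\le p_t\le\overline P,\qquad|p_t-p_{t-1}|\le R.$$

In addition, $p_t\le TL$ in an on period adjacent to an off period, where $TL\ge\underline P$. We may assume $R,TL\le P$. The unit pays a startup cost per startup, and a no-load cost and a convex production cost per on period. Its profit is therefore a sum over its on-intervals, which gives Assumption 2 for their indicators.

In class (S), the production cost is, up to a constant,

$$\sum_{j=1}^J\gamma_j(p-b_{j-1})_+,\qquad\underline P=b_0\le\dots\le b_J=\overline P,\qquad\gamma\in[0,V]^J.$$

The value $\Phi_i(y)$ is the least cost of satisfying the nodal balances, DC flow equations and line limits of scenario $i$. As in [1], each balance has a nonnegative load shedding variable of cost $V$ and a nonnegative production shedding variable of cost zero. This value is finite and convex in $y$. Any change in $y$ can be absorbed by these variables, which gives Assumption 1.

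A *fast generator* makes no first-stage decision. In each scenario it chooses from a compact set of pairs of output, in $[0,P]^T$, and cost. A *failed* generator has zero output and production cost, but pays its commitment costs. The continuous first-stage set points of [1] are covered only if they are restricted to finitely many values.

### B Proofs

**Proof of Proposition 1** The first claim is Fenchel duality, which applies because $\Phi_i$ is finite. Let $(v^i)$ be optimal in (3), and let $\mu_g$ be the law of $v^1_g$. By Assumption 2, $\mathbb E\psi_g(v^i_g,\theta)$ does not depend on $i$. The expectation of a maximum is at least the maximum of the expectations, so $\mathbb EQ_i(v^i)\ge\bar Q_i(\mu)$. Hence $z_D\ge z_U$. The inequality $z_D\le z_P$ is weak duality. □

**Proof of Lemma 1** Take mutually independent copies $U_{k,L}$ of $U_k$, and set

$$\xi_k=\sum_{L\in\mathcal L}L^{-1}U_{k,L},\qquad X_k=\sum_{l\ge k}\xi_l.$$

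Then $\|\xi_k\|_\infty\le2^{-k}$ and $\|X_k\|_\infty\le2^{1-k}$, and $X_k$ has a density. Telescoping gives

$$\begin{aligned}f(\theta)-f(0)={}&\mathbb E[f(\theta+X_1)-f(X_1)]\\&-\sum_{k\ge2}\mathbb E[f(\theta+\xi_{k-1}+X_k)-f(\theta+X_k)]\\&+\sum_{k\ge2}\mathbb E[f(\xi_{k-1}+X_k)-f(X_k)].\end{aligned}$$

For each $k$ there are at most two terms. Up to sign, each has the form

$$\mathbb E[f(a+b+X_k)-f(a+X_k)]=\sum_t\mathbb E[b_t\,\partial_tf(a+sb+X_k)],$$

where $s$ is an independent uniform variable on $[0,1]$, the pair $(a,b)$ is independent of the $U_{l,L}$ with $l\ge k$, and $\|b\|_\infty\le2^{1-k}$. The argument of $\partial_tf$ has a density and lies in $[-2,2]^d$, so we may substitute Definition 2.

For each $L$, put $Y=L(a+sb+X_k)-U_{k,L}$. This removes the only summand involving $U_{k,L}$. Thus $(b,Y)$ is independent of $U_{k,L}$, and $\|Y\|_\infty\le2\kappa$. It follows that

$$\mathbb E\big[b_t\mathbf 1[L(a+sb+X_k)>z]\big]=\mathbb E[b_th_k(Y-z)].$$

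Let $\sigma^\theta_{k,t,L}$ be the signed sum of the at most two measures $\mathbb E[b_t\mathbf 1[Y\in\cdot\,]]$. It does not depend on $f$, and its total variation is at most $2^{2-k}$. □

**Theorem 3** (Gram–Schmidt walk [4]) *Given vectors $w_1,\dots,w_n$ of Euclidean norm at most one, a randomized polynomial-time algorithm produces signs such that $\mathbb E\exp\langle y,\sum_j\varepsilon_jw_j\rangle\le\exp(20\|y\|_2^2)$ for all $y$.*

The theorem applies in any Hilbert space by restriction to the span of the vectors. By the standard moment bound for subgaussian variables, the $L^r$ norm of $\langle y,\sum_j\varepsilon_jw_j\rangle$ is at most $C\sqrt r\,\|y\|_2$ for $r\ge1$.

**Proof of Lemma 2** Fix $k$, and write $\delta=\delta_k$ and $\ell=\ell_k=k+\lceil\log_2(14\kappa^3)\rceil$. Let $I_0$ be the interval with left endpoint $-3\kappa$ and length $2^\ell\delta\ge7\kappa$. Let $\mathcal D$ be the set of its dyadic subintervals of lengths $\delta,\dots,2^{\ell-1}\delta$.

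For $z\in[-3\kappa,3\kappa]$, the part of $I_0$ to the right of $z$ is, up to endpoints, the disjoint union of at most $\ell$ members of $\mathcal D$ and one interval $E_z$ of length at most $\delta$. Let $\chi(z)\in\{0,1\}^{\mathcal D}$ indicate those members. For $[x,x+\delta]\subseteq I_0$, define vectors in $\mathbb R^{\mathcal D}\oplus L^2(I_0)$ by

$$a(z)=\big(\chi(z),\ \delta^{-1/2}\mathbf 1_{E_z}\big),\qquad b(x)=\Big(\big(|I\cap[x,x+\delta]|/\delta\big)_{I\in\mathcal D},\ \delta^{-1/2}\mathbf 1_{[x,x+\delta]}\Big).$$

Both have squared norm at most $\ell+1$. For $b(x)$ this holds because the entries of each dyadic length sum to one. Their inner product is the fraction of $[x,x+\delta]$ lying to the right of $z$.

Let $U$ be uniform on $[0,\delta]^d$, and put $\tilde h_k(x)=\Pr(x+U>0)$ and $K'=K+[0,\delta]^d$. Taking tensor products over the coordinates gives vectors $a_k(z)$ and $b_k(x)$ of norm at most $(\ell+1)^{d/2}$ with

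$$\tilde h_k(x-z)=\langle a_k(z),b_k(x)\rangle\qquad(z\in K,\ x\in K').$$

Apply Theorem 3 to

$$w_j=\bigoplus_{k,s}2^{-k/2}(\ell_k+1)^{-d/2}\int a_k\,d\rho_{j,k,s},$$

whose squared norm is at most $\sum_k2^{-k}=1$. For $x\in K'$, the variable $Z_{k,s}(x)=\sum_j\varepsilon_j(\tilde h_k*\rho_{j,k,s})(x)$ then satisfies

$$(\mathbb E|Z_{k,s}(x)|^r)^{1/r}\le C\sqrt r\,2^{k/2}(\ell+1)^d.$$

Let $M_{k,s}$ be the supremum in the statement. Since $h_k(x)=\mathbb E\tilde h_k(x+U)$, Jensen's inequality gives

$$M_{k,s}^r\le\delta^{-d}\int_{K'}|Z_{k,s}(x)|^r\,dx.$$

We have $\delta^{-d}\operatorname{vol}K'\le2^{d\ell}$. Choosing $r=d\ell$ therefore yields $\mathbb EM_{k,s}\le C\sqrt d\,2^{k/2}(\ell_k+1)^{d+1}$. Finally, the substitution $l=\ell_k+1$ gives

$$\sum_k2^{-k/2}(\ell_k+1)^{d+1}\le C\kappa^{3/2}\sum_{l\ge1}2^{-l/2}l^{d+1}\le\kappa^{3/2}(Cd)^d.$$

Summing over $s$ completes the proof. □

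**Proof of Proposition 2** (a) Apply Lemma 2 with $s=(t,L)$ and $\rho_{j,k,s}=\nu^j_{t,L}/A$, where the $\nu^j_{t,L}$ represent $f_j$. Here $|S|\le d\kappa$. By (6), the required supremum is at most $4A$ times the sum in Lemma 2.

(b) For $s=(r,t,L)$, let $\rho_{j,k,s}$ be the image under $x\mapsto-x$ of

$$\frac{2^{k-2}}{2d\kappa}\int\sigma^\theta_{k,t,L}\,d\zeta_{j,r}(\theta).$$

For each $r$, add one more index whose measure has mass $\frac12\int d\zeta_{j,r}$ at the origin. The hypothesis of Lemma 2 holds, with $|S|\le|\mathcal R|(d\kappa+1)$.

Expand each $f_r$ by (6). The terms with index $(r,t,L)$ are integrals, against the measures representing $f_r$, of the convolutions in Lemma 2 evaluated at $-z\in K$. The terms containing $f_r(0)$ are controlled by the added indices, because $h_k(0)=1$. For every choice of the $f_r$, the total is thus at most $8d\kappa A$ times the sum in Lemma 2. □

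**Proof of Lemma 3** Fix a unit and a schedule, and consider prices with $\|\theta\|_\infty\le3V$.

*Removing the output bounds.* Let $\bar x$ be the projection of $x$ onto $[l_t,u_t]$, and put $\varphi_t(x)=C_t(\bar x)+M|x-\bar x|$. For large $M$ this function is convex. By Hoffman's error bound, a point satisfying the ramp constraints is within a constant multiple of its total bound violation from the feasible set. The objective without the penalty is Lipschitz. Hence, for large $M$, replacing $C_t$ by $\varphi_t$ and dropping the output bounds leaves the optimal dispatches unchanged at all prices under consideration.

*Marginal values.* As in [11], define finite concave functions by $F_1=0$ and

$$f_t(x)=\theta_tx-\varphi_t(x)+F_t(x),\qquad F_t(x)=\max_{x-r_t^+\le x'\le x-r_t^-}f_{t-1}(x').$$

Primes on functions denote right derivatives. Put $\alpha=f'_{t-1}(x-r_t^-)$ and $\beta=f'_{t-1}(x-r_t^+)$, so that $\alpha\le\beta$. If $\alpha>0$, the maximum follows the right endpoint of the window and $F'_t(x)=\alpha$. If $\beta<0$, it follows the left endpoint and $F_t'(x)=\beta$. Otherwise $F_t'(x)=0$. Therefore, for every function $H$,

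$$H(F_t'(x))=H(0)+\mathbf 1[\alpha>0]\big(H(\alpha)-H(0)\big)+\mathbf 1[\beta<0]\big(H(\beta)-H(0)\big).\tag{8}$$

We claim that $H(F'_t(x))$ is a sum of at most $5^{t-1}$ terms of the form

$$\pm H(\theta_i+\dots+\theta_{t-1}+z)\prod_{\tau<t}\mathbf 1\big[\pm(\theta_{i_\tau}+\dots+\theta_\tau)>z_\tau\big].\tag{9}$$

Here $i_\tau\le\tau$, the sum inside $H$ may be empty, and $z_\tau=-\infty$ is allowed. The signs and indices depend only on the position of the term in the expansion. The numbers $z,z_\tau$ are Borel functions of $x$ that depend on the unit data, but not on $\theta$ or $H$.

The claim is trivial for $t=1$. In (8), the first term has the form (9), with $i_\tau=\tau$ and $z_\tau=-\infty$. Each of $\alpha$ and $\beta$ equals $\theta_{t-1}-\varphi'_{t-1}(x')+F'_{t-1}(x')$ at a point $x'$ that does not depend on $\theta$. Thus each of the other four terms is a function of a single value $F'_{t-1}(x')$. Applying the induction hypothesis to that function gives terms of the form (9), with the indicator from (8) as the factor for $\tau=t-1$. Their total number is at most $1+4\cdot5^{t-2}\le5^{t-1}$, which proves the claim.

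*The gradient.* Let $\tilde F_t(x)$ be the best profit in the periods after $t$, given $p_t=x$. It has the time-reversed expansion, with at most $5^{T-t}$ terms. For almost every $\theta$, the optimal dispatch $p(\theta)$ is unique and equals the gradient of the profit. By concavity,

$$p_t(\theta)>x\iff\theta_t-\varphi'_t(x)+F'_t(x)+\tilde F'_t(x)>0.$$

Applying both expansions writes $\mathbf 1[p_t(\theta)>x]$ as a sum of at most $5^{T-1}$ terms $\pm\mathbf 1[L\theta>z(x)]$. The matrices $L$ do not depend on $x$ or on the unit.

Up to sign, row $\tau$ of $L$ is the indicator of an interval. This interval ends at $\tau$ if $\tau<t$, starts at $\tau$ if $\tau>t$, and contains $t$ if $\tau=t$. In the order $1,\dots,t-1,T,\dots,t+1,t$, the matrix is triangular with diagonal entries $\pm1$. Hence $\|L\|\le T$ and $\|L^{-1}\|\le2^{T-1}$. Over all $t$ there are at most $T5^{T-1}\le10^T$ terms.

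Finally, $p_t(\theta)=\int_0^P\mathbf 1[p_t(\theta)>x]\,dx$. Each term therefore contributes a measure of total variation $P$, which becomes $VP$ when prices are rescaled. □

**Proof of Proposition 3** *Class (R).* By Lemma 3, the differences of rescaled profits belong to $\mathcal F(\mathcal L,2\cdot10^TVP)$. Proposition 2(a) gives the bound $(CT)^TVP$.

*Class (F).* Replace $b$ by $b+(\epsilon,\epsilon^2,\dots)$. For small $\epsilon>0$ the polytope is simple, and its set of feasible bases $I$ does not depend on $\epsilon$. The normal cones of these bases partition $\mathbb R^m$ up to a null set. Letting $\epsilon\to0$ shows that, almost everywhere,

$$\nabla_\theta\psi_g(v,\theta)=\sum_IW_I^{-1}b_I\ \mathbf 1\big[W_I^{-\top}(\theta-c)>0\big],\qquad\|W_I^{-1}b_I\|_\infty\le P.$$

Let $\mathcal L$ consist of the matrices $W_I^{-\top}$ for all row bases of $W$. The rescaled profits belong to $\mathcal F(\mathcal L,C_WVP)$, and Proposition 2(a) applies.

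*Class (S).* We first reduce the physical parameters to polynomially many types, and then balance the cost vectors $\gamma$.

The vector $\beta=(b_0,\dots,b_J,R,TL)$ lies in the cone $\mathcal C$ defined by $0\le b_0\le\dots\le b_J$, $b_0\le TL$ and $R\ge0$. Let $\psi_I(\theta,\gamma,\beta)$ be the dispatch profit on the on-interval $I$. For $\gamma\ge0$, it is the value of a linear program whose right-hand side is linear in $\beta$. It is therefore concave, continuous and positively homogeneous in $\beta\in\mathcal C$.

Call $b_0,\dots,b_J,TL$ the *levels*. Some optimal dispatch is a vertex of the arrangement of the hyperplanes $p_t=\text{level}$ and $p_t-p_{t-1}=\pm R$. Each of its coordinates is a level plus $iR$, for an integer $|i|<T$. Call an assignment of such expressions to the periods a *pattern*.

Cut $\mathcal C$ by the hyperplanes on which two levels differ by $iR$, for integers $|i|\le2T$. In the interior of each cell, the feasible patterns are fixed and each has a profit linear in $\beta$. There $\psi_I$ is convex as well as concave, so it is linear on the closed cell.

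By Cramer's rule, the extreme rays of the cells have nonnegative integer generators with entries at most $M_0=2T(J+2)!$. Write $\beta=\sum_aw_a\beta_a$ with $w_a\ge0$, using the generators of a cell containing $\beta$. Then

$$\psi_I(\theta,\gamma,\beta)=\sum_aw_a\,\psi_I(\theta,\gamma,\beta_a),\qquad\sum_aw_a\le\|\beta\|_1\le(J+3)P.\tag{10}$$

Let $\mathcal R$ be the set of all pairs $r=(I,\beta_a)$, so that $|\mathcal R|\le T^2(M_0+1)^{J+3}$.

For integer $\beta_a$, all patterns are integer vectors. With $M=TM_0$, and for fixed $\|\theta\|_\infty\le V$ and $x\ge0$, it follows that

$$\psi_I(\theta,Vx,\beta_a)=f_r(x):=\max_{n\in\mathcal N}(\alpha_n-Vn\cdot x),$$

where $\mathcal N\subseteq\{0,\dots,M\}^J$ and $|\alpha_n|\le VM$. The last formula defines $f_r$ on all of $\mathbb R^J$. On $[-3,3]^J$, its gradient equals $-Vn$ on a polytope whose facet normals are integer vectors with entries in $[-M,M]$.

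We use Lawrence's decomposition [14]. It states that the indicator of a simple polytope is, almost everywhere, a signed sum with one cone per vertex, where each cone is obtained by reversing some of the inequalities tight at that vertex. For a polytope that is not simple, we perturb the right-hand sides and pass to the limit along a fixed choice of bases and signs. Each of our polytopes is thus a signed sum of at most $(2M+1)^{J^2}$ indicators $\mathbf 1[Lx>z]$.

Take $\mathcal L$ to be the set of all invertible $J\times J$ integer matrices with entries in $[-M,M]$. Their inverses have norm at most $J!\,M^{J-1}$. We obtain $f_r\in\mathcal F(\mathcal L,A)$ and $|f_r(0)|\le A$, with $\kappa$ and $A/V$ at most $C_JT^{CJ^2}$, uniformly in $\theta$.

By (10), the profit difference of pair $j$ equals a constant plus $\sum_r\int f_r\,d\zeta_{j,r}$. Here $\zeta_{j,r}$ is a signed point mass at $\gamma_{g_j}/V$ that does not depend on $\theta$, and $\sum_r\|\zeta_{j,r}\|\le2T(J+3)P$. Proposition 2(b), with $d=J$, bounds the signed sum of these integrals for all $\theta$ at once. The constants cancel in $E(\theta)-E(0)$. □

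**Proof of Theorem 1** Let $s$ be the total support size of $\mu$. For $\|\theta\|_\infty\le V$ we have $|\psi_g(v,\theta)-\psi_g(v,0)|\le mVP$. Step 1 moves mass at most $s2^{-l}$ and does not reduce profit at price zero. It therefore reduces total profit by at most $2s2^{-l}mVP$.

The pairing in step 2 exists because each unit's probabilities sum to one, which is an even multiple of $2^{-l}$. After step 4, all probabilities are nonnegative multiples of $2^{1-l}$, and the profit at the bus has changed by $2^{-l}E(\theta)\ge-2^{-l}\Gamma$. The procedure ends with one schedule per unit, and these losses sum to at most $\Gamma$ per bus.

Let the initial $l$ tend to infinity. Some output $\hat v$ occurs infinitely often, and it satisfies

$$\sum_g\psi_g(\hat v_g,\lambda_{n(g)})\ge\sum_g\mathbb E_{v\sim\mu_g}\psi_g(v,\lambda_{n(g)})-B\Gamma\qquad(\|\lambda\|_\infty\le V).$$

Together with (4) and Proposition 1, this gives (7). Taking $\mu$ optimal in (4) gives $z_P-z_U\le B\Gamma$. The bound for $z_D$ follows from Proposition 1. □

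**Proof of Corollary 1** Replace the operating set of each fast generator by its convex hull, and absorb these generators into $\Phi_i$. This preserves Assumption 1 and does not increase any scenario cost.

The decrease is at most $BT^2VP$, by the classical argument of [2, 5]. Write a convexified solution using finite mixtures. At each bus, minimize the cost of the mixtures while keeping the $T$ total outputs fixed. A basic solution has at most $T$ generators that still mix. Assigning each its cheapest point changes the injection by at most $T^2P$ in the $\ell_1$ norm.

Ignoring one failure changes a scenario cost by at most $2TVP$, namely $TVP$ in production cost and $TVP$ in balancing cost. By (1) and (3), both $z_P$ and $z_D$ are monotone in the scenario costs, and adding a constant to each scenario cost shifts them by the mean of the constants. Theorem 1, applied to the convexified problem without these failures, gives the result. □

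**Proof of Theorem 2** We construct one bus with $P=T$ and $V=T+1$. Rescaling power and prices, and taking $B$ disconnected copies, gives the general statement.

*A submatrix with large determinant.* Let $q=\lceil e^T\rceil$ and $n=q^T$. For $i,g\in\{1,\dots,q\}^T$ define

$$A_{ig}=1-\prod_{t=1}^T\mathbf 1[i_t\le g_t].$$

The $q\times q$ triangular matrix of ones has singular values

$$\Big(2\sin\frac{(2j-1)\pi}{4q+2}\Big)^{-1}\ge\frac q{\pi j},\qquad j=1,\dots,q$$

(see [17]). The matrix $A$ is the all-ones matrix minus the $T$-th Kronecker power of that matrix. By the triangle inequality for the trace norm, its singular values $\sigma_1\ge\dots\ge\sigma_n$ sum to at least $n((T/\pi)^T-1)$. Hence, for some $k$,

$$k\sigma_k\ge\frac{n((T/\pi)^T-1)}{1+\ln n}.$$

By the Cauchy–Binet formula, the squares of the $\binom nk^2$ minors of order $k$ sum to at least $\sigma_k^{2k}$. Since $\binom nk\le(en/k)^k$, some $k\times k$ submatrix $A'$ satisfies

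$$\Delta:=\frac{|\det A'|^{1/k}}{4e}\ge\frac{(T/\pi)^T-1}{4e^2(1+\ln n)}.$$

The set $\{w:\|A'w\|_1<k\Delta\}$ has volume $(2k\Delta)^k/(k!\,|\det A'|)<2^{-k}$. Its translates by $\{0,1\}^k$ cannot cover the unit cube. Thus there is $u\in[0,1]^k$ with

$$\|A'(u-x)\|_1\ge k\Delta\qquad\text{for all }x\in\{0,1\}^k.\tag{11}$$

*Generators.* The columns of $A'$ index the generators, and its rows index equally likely scenarios. Put $\eta=1/(8q)$. When on, generator $g$ has output in $[0,T]$ and ramp limit one. Its production cost $C_g$ satisfies $C_g(0)=0$ and has slope

$$c_{g,t}=t+\eta(g_t-g_{t-1})\quad\text{on }[t-1,t],\qquad g_0=0.$$

This cost is convex because $|c_{g,t}-t|\le1/8$. Let $d_g(\theta)$ be the dispatch profit when the generator is on.

Suppose that $|\theta_t-t|\le1/4$ for all $t$. Projecting each $p_t$ onto $[t-1,t]$ does not reduce profit. It also preserves the ramp limits, because the projection is the median of $t-1$, $p_t$ and $t$, each of which changes by at most one per period. Writing $p_t=t-1+z_t$, the constraints become $1\ge z_1\ge\dots\ge z_T\ge0$. Therefore

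$$d_g(\theta)=\sum_t\big((t-1)\theta_t-C_g(t-1)\big)+\max_{0\le s\le T}\sum_{t\le s}(\theta_t-c_{g,t}).$$

Define reference prices $\lambda^i$ by $\sum_{t\le s}(\lambda^i_t-t)=\eta(i_s-\frac12)$ for $s\ge1$. At $\theta=\lambda^i$, the nonempty partial sums in the maximum equal $\eta(i_s-g_s-\frac12)$. They have absolute value at least $\eta/2$, and one of them is positive exactly when $A_{ig}=1$. Hence an optimal dispatch $p^{ig}$ at these prices has $p_1^{ig}=A_{ig}$, and

$$d_g\big(\lambda^i+(a,0,\dots,0)\big)=d_g(\lambda^i)+aA_{ig}\qquad(|a|\le\eta/2).\tag{12}$$

Give generator $g$ the commitment cost $c_g^0=\mathbb E_i\,d_g(\lambda^i)\ge0$. Let the demand be $D^i=\sum_gu_gp^{ig}$, and let $\Phi_i(y)=V\sum_t(D^i_t-y_t)_+$. Put $z_0=\mathbb E_i[\lambda^i\cdot D^i]$. Assumption 2 holds because each unit has only two schedules.

*The primal value.* For a commitment $x\in\{0,1\}^k$ and any $\theta\in[0,V]^T$,

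$$Q_i(x)\ge\theta\cdot D^i+\sum_gx_g\big(c_g^0-d_g(\theta)\big).$$

Use (12) with $a=\pm\eta/2$, choosing the sign of $(A'(u-x))_i$. Averaging over $i$ and applying (11) gives $z_P\ge z_0+\eta\Delta/2$.

*The dual value.* For each $i$, the polytope $\{w\in[0,1]^k:\sum_gw_gp^{ig}=D^i\}$ contains $u$, and its vertices have at most $T$ fractional coordinates. Draw a random vertex with mean $u$, and round its fractional coordinates without bias. The resulting commitment $x^i$ has mean $u$. With the dispatches $p^{ig}$, it sheds at most $TP$ per period. Thus

$$\mathbb EQ_i(x^i)\le\sum_gu_g\big(c^0_g+\lambda^i\cdot p^{ig}-d_g(\lambda^i)\big)+T^2VP.$$

By (3), $z_D\le z_0+T^2VP$. Consequently

$$\frac{z_P-z_D}{VP}\ge\frac{\eta\Delta}{2T(T+1)}-T^2\ge\frac{(T/\pi)^T-1}{CT^4e^T}-T^2.$$

Since $\pi e<9$, this exceeds $(T/9)^T$ for large $T$. □

**Proof of Proposition 4** Take $\underline P=R=0$, $\overline P=TL=1$, marginal cost one and no commitment costs. All schedules are allowed, and the units start off. Let $\Phi_i(y)=-\lambda^i\cdot y$, with margins $\lambda^i-(1,1,1)$ equal to

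$$(1,-1,1),\quad(1,0,-1),\quad(-1,0,1),\quad(-1,1,-1),\quad(0,1,0).$$

The first four scenarios have probability $1/8$ each, and the last has probability $1/2$. Output is constant on an on-interval, so the interval earns the positive part of its total margin.

Each of the schedules $111$, $110$, $011$ and $010$ earns one in the last scenario and in exactly one other, and zero elsewhere. Its expected profit is $5/8$. A schedule that is off in period 2 earns at most $1/2$ in expectation. Hence $z_P=-5G/8$.

The uniform distributions on $\{111,010\}$ and on $\{110,011\}$ both have mean commitment $(\frac12,1,\frac12)$ and mean startup $(\frac12,\frac12,0)$. Use the second in scenarios 2 and 3, and the first in the others. This is feasible in (3) and earns $3/4$ per unit, so $z_D\le-3G/4$. □
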